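\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cone}{\mathcal{K}}
\newcommand{\Cp}{\mathcal{C}_p(\ell,\gamma,K)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}

\title{The Cost of Discretizing a Contracting Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector field with Lipschitz constant $\ell$ that contracts at rate $\gamma$ in a weighted Euclidean norm can be discretized without loss of rate: its equilibrium is found to accuracy $\varepsilon$ with $O(\kappa\log\frac1\varepsilon)$ evaluations, where $\kappa=\ell/\gamma$. We show that this fails for state-dependent contraction metrics, and we determine the true cost. For metrics of bounded distortion and fields with $p$ controlled derivatives, the dimension-free deterministic complexity is $\Theta(\kappa^{1+1/p}\log\frac1\varepsilon)$. Hence the explicit Euler method is optimal among all deterministic algorithms for Lipschitz fields, and no finite smoothness permits a rate-matching discretization. The hard systems are linear systems seen through a smooth bi-Lipschitz change of coordinates. Randomization lowers the cost. When the flow also has a Lyapunov function with Lipschitz gradient, the exponent becomes $1+1/(2p+1)$, and no method that moves in the span of its evaluations has a smaller one.
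\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
One way to design an algorithm is to find a flow that converges quickly to the solution and then discretize it. \citet{SBC} asked for a general theory that carries guarantees from the flow to the algorithm. The guarantee most wanted is \emph{rate-matching}. If an $\ell$-Lipschitz field converges at rate $\gamma$, one hopes to pay a bounded number of evaluations per time $1/\ell$, and so $O(\kappa\log\frac1\varepsilon)$ evaluations in all, where $\kappa=\ell/\gamma$.

\citet{CVB} proposed contraction as the basis of such a theory. For fields that contract in a constant weighted Euclidean norm, they derive the convergence of both Euler methods from the contraction of the flow. Their bound for the explicit method corresponds to $O(\kappa^2\log\frac1\varepsilon)$ evaluations. In that setting the extra factor $\kappa$ can be avoided, because the extragradient method is rate-matching and does not need to know the norm \citep{Tseng,Azizian}. Their paper ends by proposing an extension to state-dependent metrics, which is the general setting of contraction theory \citep{LS}.

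We determine what this extension can achieve. The question is the following: if a field is known only to be smooth and contracting in some well-conditioned metric, how many evaluations are needed to find its equilibrium? The algorithm may evaluate the field anywhere and need not follow a trajectory.

\paragraph*{Literature review}
Discretizations of particular optimization flows are studied by \citet{WWJ}, \citet{Zhang} and \citet{Shi}, and lower bounds in continuous time by \citet{MJ}. The use of contraction to analyze integrators goes back to \citet{DH}. \citet{Bullo} survey algorithms for equilibria of contracting fields, for constant norms and for Riemannian metrics available to the algorithm. Recent lower bounds for fixed points also concern constant norms \citep{DGM}. The exponential bound of \citet{HPV} concerns general Lipschitz maps. The $\kappa^2$ bound of \citet{GE} concerns fields that are constrained only relative to the solution. Neither of these two classes is contracting. We know of no published lower bound for contracting fields that exceeds $\kappa$ by a power of $\kappa$.

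For initial value problems on a fixed time interval, the optimal error after $N$ evaluations has order $N^{-p}$ for deterministic methods \citep{Kac} and $N^{-p-1/2}$ for randomized ones \citep{HM,Daun}. Those lower bounds place small bumps between the evaluation points, and so do ours. They do not apply to equilibria, because an algorithm can leave a trajectory that is hard to follow and look for a place where the field is slow. Preventing this is our main difficulty.

To do so we borrow from infinite-dimensional topology. We use Lipschitz retractions onto the sphere \citep{Nowak,BS}, and we adapt the factorization of retracts of \citet{Tor}, the repetition argument of \citet{Mazur} and the double shear of \citet{Klee}. A recent preprint \citep{Ball} constructs bi-Lipschitz homeomorphisms between balls and spheres, a phenomenon close to our Proposition~\ref{prop:cone}. We need a smooth, self-similar version with a parameter, and we prove it directly.

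\paragraph*{Contributions}
\begin{itemize}
\item We prove that every deterministic algorithm needs $\Omega(\kappa^{1+1/p}\log\frac1\varepsilon)$ evaluations on contracting fields of smoothness $p$ in high dimension (Theorem~\ref{th:det}). The distortion of the metric depends only on $p$. Any explicit Runge--Kutta method of order $p$ attains this bound (Theorem~\ref{th:rk}). For $p=1$, the $\kappa^2$ cost of the explicit Euler method is therefore optimal.
\item We show that randomized discretizations beat every deterministic algorithm by a power of $\kappa$ (Theorem~\ref{th:rand}).
\item For flows that also have a Lyapunov function with Lipschitz gradient, we show that the optimal exponent of randomized span methods is $1+1/(2p+1)$ (Theorem~\ref{th:span}). So these methods are not rate-matching either.
\end{itemize}
The lower bounds are the main results. The upper bounds combine known integrators with a contraction argument.

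\paragraph*{Paper organization}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:det} builds the hard systems and treats deterministic algorithms, and Section~\ref{sec:span} treats randomized ones. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation and definitions}
All spaces are real Hilbert spaces, and derivatives are measured in operator norm. The flow of $\dot x=g(x)$ is $\phi_t$. For a linear map $A$ we write $\partial_Au(y)=Du(y)Ay$. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$.

A map $F$ with $F(0)=0$ has \emph{degree one} if it is smooth away from $0$ and $\norm{D^iF(y)}\le C_i\norm y^{1-i}$ for all $i\ge0$. We add ``up to order $r$'' when the bounds are required only for $i\le r$. Such maps are Lipschitz. If $F$ and $G$ have degree one and $\norm{G(y)}\ge c\norm y$, then $F\circ G$ has degree one.

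An \emph{algorithm with $N$ evaluations} receives a point $x_0$, chooses points $x_1,\dots,x_N$, observes $g(x_1),\dots,g(x_N)$, and returns $x_{N+1}$. Each point may depend in any way on the earlier observations. The algorithm is a \emph{span method} if
\begin{equation}\label{eq:span}
x_i\in x_0+\operatorname{span}\{g(x_1),\dots,g(x_{i-1})\}\quad\text{for all }i\ge1 .
\end{equation}
Explicit Runge--Kutta, multistep and extrapolation methods are span methods, including those with random or adaptive coefficients.

\subsection{Review of contraction with state-dependent metrics}
Suppose that a differentiable symmetric matrix function $P$ satisfies
\begin{equation}\label{eq:metric}
I\preceq P(x)\preceq K^2I,\qquad P\,Dg+Dg^\top P+\dot P\preceq-2\gamma P ,
\end{equation}
where $\dot P$ is the derivative along $g$. Then \citep{LS}
\begin{equation}\label{eq:contr}
\norm{\phi_t(x)-\phi_t(x')}\le Ke^{-\gamma t}\norm{x-x'}\quad\text{for all }x,x'\text{ and }t\ge0 ,
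\end{equation}
and \eqref{eq:contr} implies that there is a unique equilibrium $x^*$.

For an integer $p\ge1$, let $\Cp$ be the class of $\ell$-Lipschitz fields that satisfy \eqref{eq:contr}, are $C^p$ away from $x^*$, and obey
\begin{equation}\label{eq:smooth}
\norm{D^ig(x)}\le\ell\,\norm{x-x^*}^{1-i},\qquad 1\le i\le p .
\end{equation}
Put $\kappa=\ell/\gamma\ge1$. For $p=1$, \eqref{eq:smooth} is the Lipschitz bound. For larger $p$ it is the scale-invariant form of a bound on $p$ derivatives, which suits the study of linear rates.

A field in this class is \emph{regular} if there is a function $V$ with $2K^2$-Lipschitz gradient such that
\[
V(x^*)=0,\qquad V(x)\ge\norm{x-x^*}^2,\qquad V(\phi_t(x))\le e^{-2\gamma t}V(x).
\]
Under \eqref{eq:metric}, the squared Riemannian distance to $x^*$ has the three displayed properties. Regularity adds only the bound on the gradient.

\section{Contraction theory and stability of Runge--Kutta discretizations}\label{sec:upper}

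The results of this section hold in every dimension, finite or infinite.

\begin{theorem}[Deterministic discretization]\label{th:rk}
For every explicit Runge--Kutta method of order $p$ there is $c>0$ such that, for all $g\in\Cp$, the iterates with step-size $h=c\,\ell^{-1}(K\kappa)^{-1/p}$ satisfy
\[
\norm{y_i-x^*}\le K(1-\gamma h/4)^i\norm{y_0-x^*}.
\]
Hence relative error $\varepsilon$ costs $O(K^{1/p}\kappa^{1+1/p}\log\frac{2K}\varepsilon)$ evaluations.
\end{theorem}

\begin{theorem}[Randomized discretization]\label{th:rand}
For $0<\varepsilon<1$, randomized span methods achieve expected relative error $\varepsilon$ with an expected number of evaluations that is
\begin{enumerate}
\item $O(\kappa^{1+2/(2p+1)}\log\frac2\varepsilon)$ on $\Cp$;
\item $O(\kappa^{1+1/(2p+1)}\log\frac2\varepsilon)$ on the regular fields in $\Cp$.
\end{enumerate}
The implied constants depend only on $p$ and $K$.
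\end{theorem}

\section{A contracting flow with hidden drift and its deterministic complexity}\label{sec:det}

Our hard systems come from the linear flow $\dot y=(J-\gamma)y$ with $J$ skew-adjoint. It combines a fast rotation with a slow drift to the origin. We change coordinates so that the algorithm only visits points where the rotation is fast, and so that the drift it needs is invisible at those points.

Fix an integer $d\ge2$ and a separable infinite-dimensional space $W$. Put
\[
Z=\ell^2(\N;\mathbb C),\qquad X=\ell^2(\N;Z^d),\qquad E=X\oplus W,\qquad Y=Z^d\oplus X\oplus W,
\]
and consider the cone
\[
\cone=\{(z_1,\dots,z_d,a,w)\in Y:\ \norm{z_1}=\dots=\norm{z_d}=\norm{(a,w)}\}.
\]
The rotation will act on the $z_j$, so it is fast at every point of $\cone$ relative to the distance from the origin. The first step is to disguise this cone as a linear space.

\begin{proposition}[Flattening the cone]\label{prop:cone}
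\leavevmode
\begin{enumerate}
\item There are maps $\Gamma:E\to Y$ and $\Theta:Y\to E$ of degree one such that $\Gamma(E)=\cone$, $\Theta\circ\Gamma=\id$, and $\Gamma$ preserves the $W$-component.
\item Let $\varsigma:Y\to W$ have degree one up to order $r\ge1$, with $\operatorname{Lip}\varsigma\le1/(2\operatorname{Lip}\Gamma)$. Then $\Theta_\varsigma=\Theta+\varsigma$ maps $\cone$ bijectively onto $E$, and the inverse $\Gamma_\varsigma$ has degree one up to order $r$.
\end{enumerate}
\end{proposition}

Now take integers $q\ge k\ge8$, and put
\[
\omega=(1,k^{-1},\dots,k^{1-d}),\qquad T=k^{d-1},\qquad L=qT,\qquad H=E\oplus Y .
\]
Let $J$ act on $H$ by multiplying each $z_j$ by $2\pi\mathrm i\,\omega_j$ and all other components by zero. The group $e^{tJ}$ has period $T$ and preserves $\cone$. The next result provides a function that increases at unit speed at about $L$ prescribed points, although it is periodic along every orbit. We use it to cancel the drift at those points.

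\begin{proposition}[Masks]\label{prop:mask}
There are a separable space $\mathcal H$ and a smooth map $\mathbf u:H\setminus\{0\}\to\mathcal H$, constant on rays, with the following properties. The bounds hold on the unit sphere for $0\le i\le p+1$, with $C$ depending only on $p$ and $d$.
\begin{enumerate}
\item $\norm{D^i\mathbf u}\le C(k^{p+1}\sqrt L/q+q^p)$.
\item Let $N_0\le L/2^{d+1}$. For any set of at most $N_0$ points of $\cone\setminus\{0\}$ there is $\mathbf c\in\mathcal H$ with $\norm{\mathbf c}^2\le2^{d+1}N_0$ such that $u=\inpr{\mathbf c}{\mathbf u}$ satisfies $\partial_Ju=1$ at those points, and
\[
|u|+\norm{Du}\le CT,\qquad\norm{D^iu}\le C(Tk^i+q^{i-1}),\qquad\norm{D^i\partial_Ju}\le Cq^i .
\]
\end{enumerate}
\end{proposition}

These constructions are infinite-dimensional. An algorithm sees only finitely many points, and this lets us transfer them to $\R^n$.

\begin{theorem}[Lower bound for deterministic algorithms]\label{th:det}
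For every $p\ge1$ there are constants $K$ and $C$ with the following property. Let $\kappa\ge C$, $N\ge0$, $n\ge C(N+1)$ and $x_0\in\R^n$, and consider any deterministic algorithm with $N$ evaluations.
\begin{enumerate}
\item There is a $C^\infty$ field $g\in\Cp$ on $\R^n$, with $x^*\ne x_0$, for which
\[
\norm{x_{N+1}-x^*}\ge\frac12\exp\Big(-\frac{CN}{\kappa^{1+1/p}}\Big)\norm{x_0-x^*}.
\]
\item The field is conjugate to a linear field by a global diffeomorphism $\Phi$, and it satisfies \eqref{eq:metric} with $P=D\Phi^\top D\Phi$.
\item For every $\delta>0$ the same holds with a regular field and with the exponent $1+1/p-\delta$. The constants $K$ and $C$ then depend on $\delta$ as well.
\end{enumerate}
\end{theorem}

\begin{remark}[About Theorem~\ref{th:det}]
\leavevmode
\begin{itemize}
\item \textbf{Optimality.} With Theorem~\ref{th:rk}, the complexity is $\Theta(\kappa^{1+1/p}\log\frac1\varepsilon)$ for $\varepsilon\le\frac14$, large $\kappa$, and every sufficiently large fixed $K$.
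\item \textbf{Implicit methods.} The bound covers any implicit scheme whose equations are solved deterministically from values of $g$.
\item \textbf{Uniform smoothness.} For $N$ below a small multiple of $\kappa^{1+1/p}$, the field that we construct is linear on a ball about $x^*$ of radius comparable to $\norm{x_0-x^*}$. So at fixed accuracy the bound also holds for fields with uniformly bounded derivatives.
\end{itemize}
\end{remark}

\section{Randomized discretizations of the flow with hidden drift}\label{sec:span}

In Theorem~\ref{th:det} the masks are chosen after the evaluation points are known, which is impossible against a randomized method. Instead we build the whole map $\mathbf u$ into a single field.

\begin{theorem}[Lower bound for span methods]\label{th:span}
For every $p\ge1$ and $\delta>0$ there are constants $K$ and $C$ with the following property. For $\kappa\ge C$ there are a regular field $g\in\Cp$ on $\ell^2$ and a point $x_0\ne x^*$ such that every sequence satisfying \eqref{eq:span} obeys
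\[
\norm{x_{N+1}-x^*}\ge\frac1C\exp\Big(-\frac{CN}{\kappa^{1+1/(2p+1)-\delta}}\Big)\norm{x_0-x^*}\qquad\text{for all }N\ge0 .
\]
\end{theorem}

\begin{remark}[The value of randomization]
The bound holds for every realization of a randomized span method. By Jensen's inequality it also relates the expected error to the expected number of evaluations. Thus the exponent in Theorem~\ref{th:rand}(ii) is the best one valid for all $K$. For regular Lipschitz fields the optimal exponent is $2$ for deterministic algorithms and $4/3$ for randomized span methods, against $1$ for constant metrics.
\end{remark}

\section{Conclusion}\label{sec:concl}

Contraction in a state-dependent metric always yields a linearly convergent algorithm, but in general not a rate-matching one. A rate-matching discretization of a particular flow must use more than its contraction and finite smoothness, for example its metric or its gradient structure.

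Several questions remain. The randomized lower bound is proved only for span methods in infinite dimension. For fields that are not regular, we only locate the exponent of these methods between $1+1/(2p+1)$ and $1+2/(2p+1)$. Our constants $K$ are large, and we do not determine the exponents for $K$ close to $1$. Algorithms that observe Jacobians are not covered.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{th:rk}}
Rescale time so that $\ell=1$ and $\gamma=1/\kappa$. Let $\mathcal R_h$ be one step of the method. Order $p$ means that $\mathcal R_h(x)$ and $\phi_h(x)$ have the same Taylor polynomial of degree $p$ in $h$. Explicit methods of every order exist \citep[Chapter II]{HNW}.

For $h$ below a constant, the stages and the exact trajectory stay within $\frac12\norm{x-x^*}$ of $x$. Both maps have the form $x+hG(h)$, and \eqref{eq:smooth} with the chain rule gives $\norm{G^{(p)}}\le C\norm{x-x^*}$. Therefore
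\begin{equation}\label{eq:local}
\norm{\mathcal R_h(x)-\phi_h(x)}\le Ch^{p+1}\norm{x-x^*}.
\end{equation}
Put $v(x)=\sup_{t\ge0}e^{\gamma t}\norm{\phi_t(x)-x^*}$. By \eqref{eq:contr}, $v$ is $K$-Lipschitz, $\norm{x-x^*}\le v(x)\le K\norm{x-x^*}$, and $v(\phi_h(x))\le e^{-\gamma h}v(x)$. For small $c$ we obtain
\[
v(\mathcal R_h(x))\le(1-\gamma h/2+CKh^{p+1})\,v(x)\le(1-\gamma h/4)\,v(x).
\]
Iterating this inequality proves the theorem. \qed

\section{Proof of Theorem~\ref{th:rand}}
Again let $\ell=1$. We use a Monte Carlo correction of the kind studied by \citet{HM} and \citet{Daun}. Let $h=1/q$, with $q$ a sufficiently large integer. Given $y$, let $\Pi$ be the polynomial of degree less than $p$ that interpolates $t\mapsto g(\mathcal R_t(y))$ at $t=0,h/p,\dots,(p-1)h/p$. Draw $\tau$ uniformly from $[0,h]$ and set
\[
y^+=y+\int_0^h\Pi(t)\,dt+h\big(g(\mathcal R_\tau(y))-\Pi(\tau)\big).
\]
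By \eqref{eq:smooth} and \eqref{eq:local}, $\norm{\Pi(t)-g(\phi_t(y))}\le Ch^p\norm{y-x^*}$ on $[0,h]$. Also $\Ex y^+=y+\int_0^hg(\mathcal R_t(y))\,dt$. So the local error $y^+-\phi_h(y)$ is at most $Ch^{p+1}\norm{y-x^*}$, and its mean is at most $Ch^{p+2}\norm{y-x^*}$.

Take $q$ such steps from $x$. All iterates stay within $C\norm{x-x^*}$ of $x^*$. Let $\epsilon_i$ be the root mean square distance between the $i$th iterate and $\phi_{ih}(x)$. The centered local errors are martingale differences, and $\phi_h-\id$ is $2h$-Lipschitz. Hence $\epsilon_i\le Ch^{p+1/2}\norm{x-x^*}+2h\sum_{j<i}\epsilon_j$. By Gr\"onwall's inequality, the last iterate $A_q$ satisfies
\[
\Ex\norm{A_q-\phi_1(x)}^2\le Cq^{-(2p+1)}\norm{x-x^*}^2 .
\]

For statement (i), take $q$ to be a large multiple of $(K\kappa)^{2/(2p+1)}$. With $v$ as in the previous proof, $\Ex v(A_q)\le(e^{-\gamma}+CKq^{-p-1/2})v(x)\le(1-\gamma/4)v(x)$. Repeat this $O(\kappa\log\frac{2K}\varepsilon)$ times.

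For statement (ii), we remove the bias as in \citet{RG}. Draw $l\ge1$ with probability $\pi_l=3\cdot4^{-l}$ and put $A=A_q+(A_{2^lq}-A_{2^{l-1}q})/\pi_l$. The expected cost is $O(q)$, and $\Ex A=\phi_1(x)$ by telescoping. Since $\sum_l4^l2^{-(2p+1)l}<\infty$, the variance is at most $Cq^{-(2p+1)}\norm{x-x^*}^2$. Expand $V$ at $\phi_1(x)$. The linear term has mean zero, so
\[
\Ex V(A)\le(e^{-2\gamma}+CK^2q^{-(2p+1)})V(x).
\]
Take $q$ to be a large multiple of $(K^2\kappa)^{1/(2p+1)}$ and repeat as before. \qed

\section{Proof of Proposition~\ref{prop:cone}}
Let $S$ be the unit sphere of $Z$ and let $M=S^d$. Call a map \emph{tame} if it is smooth and each of its derivatives, including the map itself, is bounded on bounded sets. A map on a subset is tame if it has a tame extension. Compositions of tame maps are tame.

\paragraph*{Step 1: a smooth retraction onto $M$.}
Let $\mathsf e_0,\mathsf e_1,\dots$ be the standard basis of $Z$. Fix an injection $\pi:\N^2\to\N$ with $\pi(i,j)>\max(i,j)$, and put $Q(m)=\sum_{i,j}m_im_j\mathsf e_{\pi(i,j)}$. This bounded quadratic map sends $S$ into $S\cap\mathsf e_0^\perp$.

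For $m\in S$, let $r$ be the least index with $\sum_{i\le r}|m_i|^2\ge\frac12$. The coordinates of $Q(m)$ with index at most $r$ have norm at most $\sum_{i<r}|m_i|^2<\frac12$. Hence $\norm{m+Q(m)}\ge2^{-1/2}-\frac12>\frac15$. So the segments $[m,Q(m)]$ and $[Q(m),\mathsf e_0]$ stay at distance at least $\frac1{10}$ from $0$. For $t\ge0$ and $m\in S$, put
\[
G(tm)=(1-\chi(2t))\,\mathsf e_0+(\chi(2t)-\chi(t))\,Q(m)+\chi(t)\,m .
\]
This point lies on one of the two segments. Thus $G/\norm G$ retracts $Z$ onto $S$, and each of its derivatives is bounded. Applying it to each factor gives such a retraction $R:Z^d\to M$.

\paragraph*{Step 2: a tame bijection $f:M\times X\to X$ with tame inverse.}
Put $\mathcal L(x,v)=\int_0^1DR(x+tv)\,dt$, so that $R(m+v)=m+\mathcal L(m,v)v$ for $m\in M$. Define $b=f(m,a)$ by
\[
b_0=m+a_0,\qquad b_i=a_i-2\mathcal L(m,2^{1-i}a_{i-1})\,a_{i-1}\quad(i\ge1).
\]
A block-diagonal operator whose blocks are tame, uniformly in the block, is tame in operator norm. Hence $f$ is tame. With $m_{-1}=0$ and $m_i=R(m+2^{-i}a_i)$, the definition says that $m+2^{-i}a_i=m_{i-1}+2^{-i}b_i$ for all $i\ge0$, and we have $m_i\to m$.

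This shows how to invert $f$. Given $b\in X$, define $m_i=R(m_{i-1}+2^{-i}b_i)$ recursively and put $c_i=2^i(m_i-m_{i-1})$. Then $c_0=R(b_0)$ and $c_i=\mathcal L(m_{i-1},2^{-i}b_i)b_i$ for $i\ge1$, so $c\in X$. The unique preimage of $b$ is
\[
m=\sum_{i\ge0}2^{-i}c_i\in M,\qquad a_i=b_i-\sum_{j\ge i}2^{i-j}c_j ,
\]
which is a bounded linear function of $(b,c)$.

It remains to show that $b\mapsto c$ is tame. Work on a bounded set of $b$, and suppose that the derivatives of $m_i$ of order less than $r$ are bounded uniformly in $i$. Differentiating $m_i=m_{i-1}+2^{-i}\mathcal L(m_{i-1},2^{-i}b_i)b_i$ gives
\[
\norm{D^rm_i}\le(1+C2^{-i})\norm{D^rm_{i-1}}+C_r2^{-i}.
\]
So the derivatives of order $r$ are uniformly bounded too. By induction the $m_i$ are uniformly tame, and therefore $c$ is tame.

\paragraph*{Step 3: deforming $f$ into a smaller copy of itself.}
Write $B_r$ for the closed ball of radius $r$ in $X$, $N_r=M\times B_r$, and $\delta_c(m,a)=(m,ca)$. Multiply $f$ by a constant so that $f(N_2)\subset B_{1/4}$. Choose $\rho\ge2$ with $B_2\subset f(N_\rho)$. Then choose $\lambda\ge4\rho$ so that $\bar f=f/\lambda$ maps $N_{2\rho}$ into $B_{1/2}$.

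Given $c,\alpha>0$ and $\beta>\max(\alpha,c\alpha)$, take an increasing diffeomorphism of $[0,\infty)$ that equals $ct$ on $[0,\alpha]$ and $t$ on $[\beta,\infty)$. Join the identity to it linearly, and let these maps act on the radius in $X$. This gives an isotopy, indexed by $s\in[0,1]$, that is jointly tame together with its inverse. We use three of them:
\begin{itemize}
\item $h^1_s$ acts on the second factor of $M\times X$, with $(c,\alpha,\beta)=(\lambda/\rho,\rho/\lambda,2)$;
\item $h^2_s$ acts on $X$, with $(c,\alpha,\beta)=(1/\lambda,1/4,1/2)$;
\item $h^3_s$ acts on the second factor of $M\times X$, with $(c,\alpha,\beta)=(\rho,1,2\rho)$.
\end{itemize}
Put
\[
f_s=(\bar fh^3_s\bar f^{-1})\circ h_s^2\circ(fh_s^1f^{-1})\circ f .
\]
Then $f_0=f$. The first three factors are the identity outside $B_{1/2}$, so $f_s^{-1}=f^{-1}$ there. On $N_{\rho/\lambda}$ we have $h_1^2fh_1^1=\bar f\delta_{\lambda/\rho}$, and hence $f_1=\bar f\delta_\lambda$. The image of this set under $f_1$ is $\bar f(N_\rho)\supset B_{2/\lambda}$. Therefore $f_1^{-1}(x)=\delta_{1/\lambda}f^{-1}(\lambda x)$ for $x\in B_{2/\lambda}$.

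\paragraph*{Step 4: repeating at all scales.}
Let $\delta_c$ now act by $\delta_c(m,a,w)=(m,ca,cw)$. Define bijections $E\to M\times X\times W$, tame with tame inverses, by
\[
\Gamma_0(x,w)=(f^{-1}(x),w),\qquad\Gamma_1(x,w)=\big(f^{-1}_{1-\chi(2\norm w)}(x),w\big).
\]
By Step 3, $\Gamma_1(\xi)=\Gamma_0(\xi)$ for $\norm\xi\ge1$, and $\Gamma_1(\xi)=\delta_{1/\lambda}\Gamma_0(\lambda\xi)$ for $\norm\xi\le2/\lambda$. So the restriction of $\Gamma_1$ to $1/\lambda\le\norm\xi\le2$ extends to a local diffeomorphism $\tilde\Gamma$ on $E\setminus\{0\}$ with $\tilde\Gamma(\lambda\xi)=\delta_\lambda\tilde\Gamma(\xi)$.

Let $\mathcal U$ be the image of the open unit ball under $\Gamma_0$. It is bounded and contains all points with $\norm{(a,w)}\le\frac12$. It is also the image of that ball under $\Gamma_1$, because the two bijections agree outside the ball. Hence $\tilde\Gamma$ maps the shell $1/\lambda\le\norm\xi<1$ bijectively onto $\mathcal U\setminus\delta_{1/\lambda}\mathcal U$. The sets $\delta_{\lambda^i}\mathcal U$, $i\in\Z$, are nested, exhaust the space, and intersect in $M\times\{0\}$. So $\tilde\Gamma$ is a diffeomorphism onto $\{(m,a,w):(a,w)\ne0\}$. When $\norm{(a,w)}$ ranges over a compact subset of $(0,\infty)$, the inverse is given locally by one of finitely many dilates of $\Gamma_1^{-1}$, so its derivatives are bounded there.

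Define $\Gamma(\xi)=(\norm{(a,w)}\,m,a,w)$, where $(m,a,w)=\tilde\Gamma(\xi)$. For $y=(z,a,w)$ and $\beta=2\sqrt{d+1}/\norm y$, define
\[
\Theta(y)=\chi(\beta\norm{(a,w)})\prod_{j=1}^d\chi(\beta\norm{z_j})\cdot\tilde\Gamma^{-1}\Big(\frac{z_1}{\norm{z_1}},\dots,\frac{z_d}{\norm{z_d}},a,w\Big),
\]
with value $0$ where a cutoff vanishes. Let both maps send $0$ to $0$. They commute with multiplication by $\lambda$ and have bounded derivatives on a shell of ratio $\lambda$, so they have degree one. The cutoffs equal $1$ on $\cone\setminus\{0\}$. This proves statement (i).

For statement (ii), $\Theta_\varsigma\circ\Gamma=\id+\varsigma\circ\Gamma$ differs from the identity by a $\frac12$-Lipschitz map. It is therefore a bi-Lipschitz bijection, and by the inverse function theorem its inverse has degree one up to order $r$. Take $\Gamma_\varsigma=\Gamma\circ(\id+\varsigma\circ\Gamma)^{-1}$. \qed

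\section{Proof of Proposition~\ref{prop:mask}}

\paragraph*{Step 1: a partition of the torus $\R^d/\Z^d$.}
Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis of $\R^d$. Put $v_1=\omega/q$, $v_j=\sum_{i\ge j}k^{j-1-i}\mathsf e_i$ for $2\le j\le d$, and $v_{d+1}=0$. Then
\[
\mathsf e_1=qv_1-v_2,\qquad\mathsf e_j=kv_j-v_{j+1}\quad(j\ge2).
\]
So the lattice generated by the $v_j$ contains $\Z^d$ with index $L$, and the quotient is generated by $v_1$.

Fix a smooth $\psi_0\ge0$, supported in $(-1,1)$, whose integer translates sum to $1$. Put $\psi(\sum_jt_jv_j)=\prod_j\psi_0(t_j)$. Its support lies in $[-3/k,3/k]^d$, so $\psi$ defines a function on the torus. The translates $\psi(\cdot-lv_1)$, $l\in\Z/L\Z$, sum to $1$, and each point lies in at most $2^d$ of their supports. Each derivative of $\psi$ along $\omega$ costs a factor $O(q)$. Each derivative along one of the \emph{transverse} directions $\mathsf e_2,\dots,\mathsf e_d$ costs a factor $O(k)$.

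For a point $\theta$, let $\mathcal T_\theta$ be the set of $t\in\R/T\Z$ with $\theta-t\omega\in\operatorname{supp}\psi$. Splitting $[0,T]$ into $L$ intervals of length $1/q$ gives
\begin{equation}\label{eq:orbit}
\int_0^T\psi(\theta-t\omega)\,dt=\frac1q,\qquad|\mathcal T_\theta|\le\frac{2^d}q .
\end{equation}
The last coordinate of $t\omega$ is $t/T$, so $\mathcal T_\theta$ lies in an arc of length $6T/k$.

\paragraph*{Step 2: masks on the torus.}
Let $\R^L_0$ be the space of vectors with zero sum. For $c\in\R^L_0$, let $S^c$ be the $T$-periodic step function with $S^c(t)=\sum_{0\le l\le qt}c_l$ for $0\le t<T$. Put
\[
U^c(\theta)=\int_0^TS^c(t)\,\psi(\theta-t\omega)\,dt .
\]
Integration by parts gives $DU^c(\theta)\omega=\sum_lc_l\psi(\theta-lv_1)$. This formula bounds every derivative that involves the direction $\omega$. Purely transverse derivatives are bounded using \eqref{eq:orbit} and $|S^c|\le\norm c_1$. We obtain
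\begin{equation}\label{eq:torus}
\norm{D^i(DU^c\,\omega)}\le Cq^i\norm c_\infty,\qquad\norm{D^iU^c}\le C\big(k^i\norm c_1/q+q^{i-1}\norm c_\infty\big).
\end{equation}
The first derivative has a better bound. By \eqref{eq:orbit}, subtracting a constant from $S^c$ does not change $DU^c$. On $\mathcal T_\theta$ the function $S^c$ varies by at most $(6qT/k+1)\norm c_\infty$. Multiplying this by $Ck|\mathcal T_\theta|$ bounds the transverse first derivatives, and so
\begin{equation}\label{eq:torus2}
\norm{DU^c}\le CT\norm c_\infty .
\end{equation}

Given at most $N_0$ points of the torus, let $I$ be the set of $l$ such that $\psi(\cdot-lv_1)$ is nonzero at one of them. Then $|I|\le2^dN_0\le L/2$. Put $c_l=1$ on $I$ and $c_l=-|I|/(L-|I|)$ elsewhere. Then $c\in\R_0^L$, $\norm c_\infty\le1$, $\norm c_2^2\le2|I|$, and $DU^c\,\omega=1$ at the given points.

\paragraph*{Step 3: lifting to $H$.}
Let $G_{j,i}$ be independent standard complex Gaussian variables. For $y\in H\setminus\{0\}$ with components $z_1,\dots,z_d$, define a random vector in $\mathbb C^d$ by
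\[
\zeta_j(y)=\frac{\sqrt{d+1}}{\norm y}\sum_i(z_j)_i\,G_{j,i}.
\]
For each $r<\infty$, the map $\zeta$ is smooth into $L^r$, with derivatives bounded on the unit sphere. For $y\in\cone\setminus\{0\}$, the vector $\zeta(y)$ is standard Gaussian. Put $\theta(y)=\arg\zeta(y)/2\pi$. Then $\theta(e^{tJ}y)=\theta(y)+t\omega$, while the moduli $|\zeta_j|$ are unchanged.

Fix a smooth $\nu\ge0$ on $\mathbb C^d$ that depends only on the moduli, is supported where they all lie in $[1,2]$, and has Gaussian mean $1$. Let $\mathcal H$ be the space of square-integrable $\R^L_0$-valued functions of the $G_{j,i}$. Define $\mathbf u$ by
\[
\inpr{\mathbf c}{\mathbf u(y)}=\Ex\big[\nu(\zeta(y))\,U^{\mathbf c}(\theta(y))\big],\qquad\mathbf c\in\mathcal H .
\]
Thus $\mathbf u(y)$ is a smooth compactly supported function of $\zeta(y)$. By Taylor's formula and H\"older's inequality it is smooth into $\mathcal H$, and the chain rule carries the bounds \eqref{eq:torus} and \eqref{eq:torus2} over with new constants. Since $\norm c_1\le\sqrt L\norm c_2$, this proves statement (i).

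For statement (ii), let $\mathbf c$ be the vector that Step 2 assigns to the random points $\theta(y_i)$, where the $y_i$ are the given points. It takes finitely many values and is measurable. We have $\partial_Ju=\Ex[\nu(\zeta)\,DU^{\mathbf c}(\theta)\omega]$, which equals $\Ex\,\nu(\zeta(y_i))=1$ at each $y_i$. The bounds follow from $\norm c_\infty\le1$ and $\norm c_1\le qT$. \qed

\section{Proof of Theorem~\ref{th:det}}
In this proof and the next, constants depend only on $p$ and $d$. For each large $k$ we construct a field whose parameter $\ell$ is a constant $\ell_0$ and whose rate $\gamma$ is a fixed negative power of $k$. The general case follows by taking the largest $k$ with $\ell_0/\gamma\le\kappa$ and rescaling time.

For statements (i) and (ii), take $d=p+1$, $q=k$ and $\gamma=k^{-p}$. Put $N_0=\lfloor L/2^{d+1}\rfloor$, which is of order $\gamma^{-1-1/p}$. The construction uses only that
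\begin{equation}\label{eq:param}
\gamma T\le1,\qquad\gamma q^p\le1 .
\end{equation}
Treat the output as one more evaluation. Divide the $N+1$ evaluations into $\bar m=\lceil(N+1)/N_0\rceil$ consecutive phases of at most $N_0$ evaluations.

\paragraph*{Step 1: one hidden direction for each phase.}
Fix orthonormal vectors $e_1,\dots,e_{\bar m}\in W$. For $\Lambda\ge2$ put $\varrho_j=\Lambda^{-j}$, and let
\[
\varsigma(y)=-\eta\sum_j\varrho_j\,\chi(\norm y/\varrho_j)\,e_j,\qquad\xi_0=-\eta\sum_j\varrho_je_j .
\]
At each point at most one term has nonzero derivatives. So $\varsigma$ has degree one with constants $O(\eta)$, uniformly in $\Lambda$ and $\bar m$. Fix a constant $\eta\le\frac12$ for which Proposition~\ref{prop:cone}(ii) applies. For $y=(z,a,w)\in\cone$,
\begin{equation}\label{eq:coord}
\inpr{\Theta_\varsigma(y)-\xi_0}{e_j}=\inpr w{e_j}+\eta\varrho_j\big(1-\chi(\norm y/\varrho_j)\big).
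\end{equation}
If this vanishes, then either $\norm y\ge\varrho_j/2$ or $\norm w\ge\eta\varrho_j$. In both cases $\norm y\ge\eta\varrho_j$.

\paragraph*{Step 2: a linear flow with masked drift.}
Suppose that each of $u_1,\dots,u_{\bar m}$ is $\gamma$ times a function from Proposition~\ref{prop:mask}(ii). They will be chosen in Step 3. By \eqref{eq:param}, on the unit sphere and for $i\le p$,
\begin{equation}\label{eq:ubounds}
|u_j|+\norm{Du_j}\le\bar u,\qquad\norm{D^iu_j}+\norm{D^i(\gamma^{-1}\partial_Ju_j)}\le Cq^i ,
\end{equation}
where $\bar u$ is a constant.

Fix a smooth $\alpha:\R\to[0,1]$ that equals $0$ on $[\log\eta,0]$ and $1$ outside $[\log\eta-1,1]$. Let $\varphi_t$ be the flow of $\dot r=\alpha(r)$, and recall that $\alpha(\varphi_t(r))=\varphi_t'(r)\alpha(r)$. Let the $j$th \emph{shell} be the set of $y\in H$ for which $r=\log(\norm y/\varrho_j)$ lies in $[\log\eta-2-\bar u,\,2+\bar u]$. Fix the constant $\Lambda$ so large that the shells are disjoint. On the $j$th shell, with $u=u_j(y)$, put
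\[
\Psi(y)=e^{\varphi_u(r)-r-u}\,y,\qquad B(y)=\frac{\gamma+\big(\alpha(\varphi_u(r))-1\big)\partial_Ju_j(y)}{\varphi_u'(r)} .
\]
Elsewhere put $\Psi(y)=y$ and $B(y)=\gamma$. Near the boundary of a shell $\varphi_u(r)=r+u$, so both maps are smooth.

The map $\Psi$ preserves rays and replaces $r$ by $\varphi_u(r)-u$. This function differs from $r$ by a bounded amount, its derivative in $r$ lies between positive constants, and its angular derivative is bounded by \eqref{eq:ubounds}. So $\Psi$ is a diffeomorphism, and $\Psi$ and $\Psi^{-1}$ are $C$-Lipschitz.

Consider the field $G(y)=Jy-B(y)y$. Along its trajectories $y/\norm y$ rotates by $e^{tJ}$ and $\dot r=-B$. By the definition of $B$, the function $\varphi_u(r)-u$ has derivative $-\gamma$. Hence $\Psi$ conjugates $G$ to the linear field $J-\gamma$.

The function $B/\gamma$ is a fixed smooth function of the bounded quantities $r$, $u_j$ and $\gamma^{-1}\partial_Ju_j$. So $\norm{D^iB(y)}\le C\gamma q^i\norm y^{-i}\le C\norm y^{-i}$ for $i\le p$, and $G$ has degree one up to order $p$. Finally, on the $j$th shell,
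\begin{equation}\label{eq:masked}
\partial_Ju_j(y)=\gamma\quad\Longrightarrow\quad B(y)=\gamma\,\alpha(r).
\end{equation}
This value does not depend on $u_j$, so it can be announced before $u_j$ is chosen.

\paragraph*{Step 3: answering the algorithm.}
We use a resisting oracle in the manner of \citet{NY}. We maintain a linear isometry $O$ from a subspace of $\R^n$, initially $\{0\}$, into $E$. When the algorithm asks for $x_i$ in phase $m$, we proceed as follows.
\begin{itemize}
\item If $x_i-x_0$ is not in the domain of $O$, extend $O$ by sending the new orthogonal direction to a unit vector of $W$ orthogonal to the range of $O$ and to all $e_j$. Put $\xi_i=\xi_0+O(x_i-x_0)$ and $y_i=\Gamma_\varsigma(\xi_i)$.
\item Put $B_i=\gamma\alpha(r)$ if $y_i$ is in the $m$th shell, $B_i=B(y_i)$ if it is in an earlier shell, and $B_i=\gamma$ otherwise. Put $G_i=(J-B_i)y_i$ and $g_i=D\Theta_\varsigma(y_i)G_i$.
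\item If $g_i$ is not in the range of $O$, extend $O$ by one direction of $\R^n$ so that it is. Answer $O^{-1}g_i$.
\end{itemize}
At the end of phase $m$, choose $u_m$ with $\partial_Ju_m=\gamma$ at all points $y_i$ of that phase.

We claim that during phase $m$ the range of $O$ stays orthogonal to $e_j$ for all $j\ge m$. The first extension preserves this property. Then \eqref{eq:coord} vanishes at $y_i$ for all $j\ge m$, so $\norm{y_i}\ge\eta\varrho_m$. In particular $y_i$ is nonzero and lies in no later shell. Differentiating \eqref{eq:coord} along the curve $e^{t(J-B_i)}y_i$, which lies in $\cone$, gives
\[
\inpr{g_i}{e_j}=-B_i\big(\inpr{w_i}{e_j}-\eta\norm{y_i}\,\chi'(\norm{y_i}/\varrho_j)\big),
\]
where $w_i$ is the $W$-component of $y_i$. Let $j\ge m$. If $\norm{y_i}\ge\varrho_j$, then $\chi'$ vanishes, and so does $\inpr{w_i}{e_j}$ by \eqref{eq:coord}. Otherwise $j=m$ and $\eta\varrho_m\le\norm{y_i}<\varrho_m$, so $B_i=0$. This proves the claim.

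After the last phase, \eqref{eq:masked} shows that $G_i=G(y_i)$ for every $i$. The claim gives $\inpr{\xi_i}{e_{\bar m}}=-\eta\varrho_{\bar m}$ for every $i$. Since $\norm{\xi_0}\le2\eta\varrho_1$ and $\bar m-1\le N/N_0$,
\begin{equation}\label{eq:far}
\norm{\xi_{N+1}}\ge\tfrac12\Lambda^{-N/N_0}\norm{\xi_0}.
\end{equation}

\paragraph*{Step 4: a field on $\R^n$ that gives these answers.}
On $H=E\oplus Y$ consider the fields of degree one
\[
F_1(\xi,y)=\chi\Big(\frac{C\norm y}{\norm{(\xi,y)}}\Big)\big(\Theta_\varsigma(y),0\big),\qquad F_2(\xi,y)=-\chi\Big(\frac{C\norm\xi}{\norm{(\xi,y)}}\Big)\big(0,\Gamma_\varsigma(\xi)\big).
\]
The norms of $\xi_i$ and $y_i$ are comparable. So for a large constant $C$ the first cutoff equals $1$ near the path $(t\xi_i,y_i)$, and the second equals $1$ near the path $(\xi_i,(1-t)y_i)$, for $0\le t\le1$. These paths are trajectories of $F_1$ and $F_2$. The variational equations along them have the solutions $(tg_i,G_i)$ and $(g_i,(1-t)G_i)$. For the second we use $D\Gamma_\varsigma(\xi_i)g_i=G_i$, which holds because $\Gamma_\varsigma\circ\Theta_\varsigma=\id$ on $\cone$.

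Let $H'\subset H$ be spanned by $\xi_0$, the vectors $\xi_i$ and $g_i$, and the orbits $e^{tJ}y_i$. Each orbit spans at most $2d+1$ dimensions, so $\dim H'\le(2d+4)(N+1)\le n$. Add vectors of $E$ until $\dim H'=n$. This subspace is invariant under $J$, $G$ and $\Psi$.

Restrict $F_1$ and $F_2$ to $H'$, project them orthogonally onto $H'$, and multiply them by $\chi(2\norm{\cdot}/(\eta\varrho_{\bar m}))$. The new fields are smooth and have degree one, with constants independent of $H'$ and $\bar m$. The paths and variational solutions above lie in $H'$, and the paths have norm at least $\eta\varrho_{\bar m}$. So they also solve the new equations.

Let $\Omega$ be the time-one map of the first new field followed by that of the second. Rescaling to the unit sphere and applying Gr\"onwall's inequality to the variational equations shows that $\Omega$ and $\Omega^{-1}$ have degree one. By construction $\Omega(y_i)=\xi_i$ and $D\Omega(y_i)G_i=g_i$. Define on $H'$
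\[
g=(D\Omega\cdot G)\circ\Omega^{-1},\qquad\Phi=\Psi\circ\Omega^{-1}.
\]
The field $g$ is smooth and has degree one up to order $p$, which is \eqref{eq:smooth}. Its equilibrium is $0$, and $g(\xi_i)=g_i$. The diffeomorphism $\Phi$ conjugates $g$ to $J-\gamma$, and $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz. After multiplying $\Phi$ by a constant, $P=D\Phi^\top D\Phi$ satisfies \eqref{eq:metric} with a constant $K$.

Extend $O$ to an isometry of $\R^n$ onto $H'$, and pull $g$ back by $x\mapsto\xi_0+O(x-x_0)$. The resulting field reproduces every answer, so \eqref{eq:far} proves statements (i) and (ii).

For statement (iii), take $d\ge p+1$ with $2/(d+1)\le\delta$, $\gamma=k^{-d-1}$ and $q=\lfloor\gamma^{-1/p}\rfloor$. Then \eqref{eq:param} holds and $N_0\ge c\,\gamma^{-1-1/p+\delta}$. Now $\gamma Tk^2=1$, so Proposition~\ref{prop:mask}(ii) also bounds $D^2u_j$ by a constant on the unit sphere. Thus $\Phi$ has degree one up to order $2$, and $V=\norm\Phi^2$ shows that $g$ is regular, after enlarging $K$. \qed

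\section{Proof of Theorem~\ref{th:span}}
Take $d\ge p+1$ with $(p+1)/(d+p)\le\delta$, $\gamma=k^{-d-p}$ and $q=\lfloor\gamma^{-1/(2p+1)}\rfloor$. Then $q\ge k$, $L\ge\frac12\gamma^{-1-1/(2p+1)+\delta}$, and
\[
\gamma\sqrt L\,\big(k^{p+1}\sqrt L/q+q^p\big)=\gamma Tk^{p+1}+\gamma\sqrt T\,q^{p+1/2}\le2 .
\]
Let $\eta\le\frac1{12}$ be a constant to be fixed below. By Proposition~\ref{prop:mask}(i) there is $\epsilon\le1$, a constant multiple of $\eta$, such that $\mathbf v=\epsilon\gamma\sqrt L\,\mathbf u$ and its derivatives up to order $p+1$ are at most $\eta$ on the unit sphere. Put $N_0=\lfloor\epsilon^2L/2^{d+1}\rfloor$. Let $W_0=\R e\oplus\mathcal H$, with $e$ a unit vector, and define on $Y\setminus\{0\}$
\[
\Xi(y)=\big(1-\chi(\norm y)\big)\big(\gamma e-\partial_J\mathbf v(y)\big)\in W_0 .
\]
Dividing the vector of Proposition~\ref{prop:mask}(ii) by $\epsilon\sqrt L$ gives the following property.
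\begin{quote}
$(*)$ For any set of at most $N_0$ points of $\cone\setminus\{0\}$, there is $\mathbf c\in\mathcal H$ with $\norm{\mathbf c}\le1$ such that $e+\mathbf c$ is orthogonal to the values of $\Xi$ at those points.
\end{quote}

\paragraph*{Step 1: one scale.}
Let $A=J-\gamma$ and $\sigma_0(y)=\int_0^\infty e^{-\gamma t}\,\Xi(e^{-tA}y)\,dt$. Then $\partial_A\sigma_0+\gamma\sigma_0=\Xi$, and $\sigma_0=0$ for $\norm y\ge1$. Put $\beta(r)=1-\chi(r)+r\chi'(r)\ge0$. Integrating the $\mathcal H$-component by parts gives
\[
\sigma_0(y)-e=-\Big(\norm y\int_{\norm y}^\infty\frac{\chi(r)}{r^2}\,dr\Big)e-\big(1-\chi(\norm y)\big)\mathbf v(y)+\int_0^\infty\gamma e^{-\gamma t}\beta(e^{\gamma t}\norm y)\,\mathbf v(e^{-tJ}y)\,dt .
\]
The first term has degree one and norm at most $2\norm y$. The scalar weight in the last integral has total mass $1-\chi(\norm y)$. So the other two terms have norm at most $2\eta$ together, and their $i$th derivatives are at most $C\eta\norm y^{-i}$ for $i\le p+1$. Put
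\[
\sigma(y)=e+\chi(8\norm y/\eta)\,\big(\sigma_0(y)-e\big).
\]
The map $\sigma-e$ vanishes for $\norm y\le\eta/16$. It therefore has degree one up to order $p+1$, with constants independent of $\eta$. For $\norm y\ge\eta/8$ we have $\sigma=\sigma_0$, and for $\norm y\le\eta/8$ we have $\norm{\sigma-e}\le3\eta\le\frac14$.

\paragraph*{Step 2: the field.}
Write $W=\bigoplus_{j\ge1}W_j$ with each $W_j$ a copy of $W_0$, and put $\varrho_j=(\eta/32)^j$. Define elements of $W$ by
\[
\varsigma(y)=\big(\eta\varrho_j(\sigma(y/\varrho_j)-e)\big)_{j\ge1},\qquad x_0=(-\eta\varrho_je)_{j\ge1}.
\]
At each $y$ at most one component has nonzero derivatives, so $\varsigma$ has degree one up to order $p+1$ with constants $O(\eta)$. Fix $\eta$ so that Proposition~\ref{prop:cone}(ii) applies. On $E\cong\ell^2$ define $g(0)=0$ and
\[
g(x)=D\Theta_\varsigma(y)Ay,\qquad y=\Gamma_\varsigma(x).
\]
This field has degree one up to order $p$. Its flow is $\Theta_\varsigma\circ e^{tA}\circ\Gamma_\varsigma$, so \eqref{eq:contr} holds with $x^*=0$ and a constant $K$. A constant multiple of $\norm{\Gamma_\varsigma}^2$ shows that it is regular.

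The $W_j$-component of $x-x_0$ is $s_j(x)=w_j+\eta\varrho_j\sigma(y/\varrho_j)$, where $w_j$ is the $W_j$-component of $y$. If $\norm y>\eta\varrho_j/8$, differentiating along the flow shows that the $W_j$-component of $g(x)$ is
\begin{equation}\label{eq:comp}
-\gamma s_j(x)+\eta\varrho_j\,\Xi(y/\varrho_j).
\end{equation}

\paragraph*{Step 3: each scale costs $N_0$ evaluations.}
Let $(x_i)$ satisfy \eqref{eq:span} and put $y_i=\Gamma_\varsigma(x_i)$. We show by induction on $i\ge1$ that
\[
\norm{y_i}>\eta\varrho_j/8\qquad\text{whenever }i\le jN_0 .
\]
Fix such $i$ and $j$. By the induction hypothesis, \eqref{eq:comp} applies at all earlier points. Hence $s_j(x_i)$ lies in the span of the vectors $\Xi(y_l/\varrho_j)$ with $1\le l<i$. For $l\le(j-1)N_0$ we have $\norm{y_l}>\eta\varrho_{j-1}/8>\varrho_j$, so these vectors vanish. Fewer than $N_0$ remain, and $(*)$ gives $\mathbf c$ with $\inpr{s_j(x_i)}{e+\mathbf c}=0$. If $\norm{y_i}\le\eta\varrho_j/8$, then $\norm{e+\mathbf c}\le\sqrt2$ would give
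\[
\inpr{s_j(x_i)}{e+\mathbf c}\ge\eta\varrho_j\Big(1-\frac{\sqrt2}4-\frac{\sqrt2}8\Big)>0 ,
\]
a contradiction. This completes the induction.

Take $j=\lceil(N+1)/N_0\rceil$. Since $\Gamma_\varsigma$ is Lipschitz and $\norm{x_0}\le2\eta\varrho_1$, we obtain
\[
\norm{x_{N+1}}\ge c\,(\eta/32)^{N/N_0}\norm{x_0}.
\]
As $N_0\ge c\,\gamma^{-1-1/(2p+1)+\delta}$ for large $k$, the theorem follows. \qed

\end{document}
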